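\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Optimal Control with Lipschitz Oblique Reflection in Lipschitz Domains: Comparison in the Plane and with One Degenerate Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the discounted control of a diffusion that is reflected along a Lipschitz, uniformly transversal field in a compact Lipschitz domain. The drift and the dispersion depend on the control and are Lipschitz in the state. In the plane, we prove the comparison principle for the Hamilton--Jacobi--Bellman (HJB) equation with no ellipticity assumption. In higher dimensions, we prove it when, uniformly near the boundary, the normal is either a nondegenerate direction of the diffusion or its only degenerate direction. In these cases the optimal value function of the weak formulation is the unique viscosity solution, and the uncontrolled equation is unique in law. Two examples mark the limits of the theory. In the plane, a single control can have two strong solutions, even for a $C^{1,p-1}$ boundary and a $C^{1,q-1}$ field with $pq<2$. In every dimension $d\geq3$, comparison can fail for a constant diffusion matrix with two-dimensional kernel.
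\end{abstract}

\noindent\textbf{Keywords:} Stochastic Optimal Control, Oblique Reflection, Lipschitz Domains, Degenerate Elliptic PDEs, Viscosity Solutions, Mirror Coupling.

\section{Introduction}

Reflection is a standard way of keeping a controlled diffusion inside a prescribed set. In queueing and resource models the set usually has corners, the push at the boundary is oblique, and the controller may be able to switch off the noise. The HJB equation is then degenerate, and it identifies the optimal cost only if a comparison principle is available.

Calixto, Costa and Valle~\cite{CCV} treat control-dependent degenerate diffusions in a domain $\{\phi\leq0\}$ with $\phi\in C^2$ and normal reflection. Their argument starts from a Lipschitz estimate for two solutions driven by the same control and the same noise, and ends with the comparison theorem of~\cite{CIL}. Their drift and dispersion are only Lipschitz. We ask whether the same regularity is enough for the boundary and for the direction of reflection.

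The known theorems for degenerate second-order equations require at least one of these two objects to be smooth. After the work of Lions and Sznitman~\cite{LS}, Dupuis and Ishii~\cite{DI90,DI93} allowed nonsmooth domains with $C^2$ fields, and Ishii~\cite{Ishii} allowed $C^1$ domains with $C^{1,1}$ boundary operators. Barles~\cite{Barles93,Barles99} allowed Lipschitz boundary operators in $W^{3,\infty}$ domains. This trade-off is discussed in~\cite[Remark 2.1]{JG}. Under ellipticity assumptions and in $C^2$ domains, Lipschitz fields are covered by the weak uniqueness theorem of Stroock and Varadhan~\cite{SV71} and by the H\"older estimates of Barles and Da Lio~\cite{BDL}. Planar Brownian motion with rough reflection is constructed by conformal methods in~\cite{BCMR}. We know of no comparison theorem for general degenerate HJB equations in which both the domain and the field are merely Lipschitz, even in the plane.

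We show that in the plane no trade-off is needed for linear oblique conditions. A Lipschitz domain and a Lipschitz transversal field give comparison for all Bellman and Isaacs equations with Lipschitz drift and dispersion and continuous costs (Theorem~\ref{thm:comparison}). In dimension $d\geq3$ the same holds under hypothesis $\mathbf H_4$ below, which excludes only diffusions that degenerate in the normal direction and in a second direction at once. Theorem~\ref{thm:corank} shows that this hypothesis cannot be dropped. The result cannot be obtained by driving two solutions with the same noise, because pathwise uniqueness is false in this class (Theorem~\ref{thm:pathwise}).

Our test function is flat along the reflection field, as in~\cite{DI90}, and uses mollified boundary data, as in~\cite{Barles93}. Mollification produces unbounded second derivatives, which we absorb in one of two ways. If the noise crosses the boundary, a concave barrier absorbs them. Otherwise we reverse one component of the noise. This is the mirror coupling of Lindvall and Rogers~\cite{LR}, whose analytic form is due to Ishii and Lions~\cite{IL} and was used near smooth boundaries in~\cite{BDL}. The new points are that these two mechanisms cover every planar diffusion, and that they fit into one test function that needs no prior regularity of the solutions. Non-uniqueness caused by repeated reflections was found earlier for rough signals by Gassiat~\cite{Gassiat} and in a quadrant by Bass and Burdzy~\cite{BB}.

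Section~\S\ref{sec:problem} formulates the problem. Subsection~\S\ref{sub:test} builds the test function, and Subsection~\S\ref{sub:dpp} records the Dynamic Programming Principle. The main theorems are proved in Subsection~\S\ref{sub:visc}. The two examples occupy Subsection~\S\ref{sub:examples}.

\section{Stochastic Optimal Control with Lipschitz State Constraints}\label{sec:problem}

Let $d\geq2$, let $\U\subset\R^m$ be compact, and let $\beta>0$. The state evolves in a compact set $\X\subset\R^d$ according to
\begin{equation}\label{eq:sde}
dX(t)=\mu(X(t),u(t))\,dt+\sigma(X(t),u(t))\,dW(t)-\gamma(X(t))\,dl(t),\qquad X(0)=x.
\end{equation}
An \emph{admissible system} consists of a stochastic basis, a $d_W$-dimensional Brownian motion $W$, a progressively measurable $\U$-valued control $u$, and a continuous adapted solution $(X,l)$ of \eqref{eq:sde}. Here $X$ stays in $\X$, and $l$ starts at zero, is nondecreasing, and increases only when $X\in\partial\X$. The optimal value function is the infimum over admissible systems
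\begin{equation}\label{eq:value}
v^\beta(x):=\inf\E\Big[\int_0^\infty e^{-\beta s}L(X(s),u(s))\,ds+\int_0^\infty e^{-\beta s}h(X(s))\,dl(s)\Big].
\end{equation}
We write $a:=\sigma\sigma^\top$ and $\mathcal L^uk:=\ip{\mu(\cdot,u)}{Dk}+\frac12\Tr(a(\cdot,u)D^2k)$. The hypotheses are the following.

\begin{itemize}
\item[$\mathbf H_1$] There is a Lipschitz function $\phi:\R^d\to\R$ with $\X=\{\phi\leq0\}$ and $\partial\X=\{\phi=0\}$. The field $\gamma:\R^d\to\R^d$ is Lipschitz, and $\ip{\gamma}{D\phi}$ is bounded below by a positive constant almost everywhere in a neighborhood of $\partial\X$.
\item[$\mathbf H_2$] The functions $\mu$ and $\sigma$ are continuous and bounded on $\R^d\times\U$, and Lipschitz in $x$ uniformly in $u$.
\item[$\mathbf H_3$] The costs $L:\X\times\U\to\R$ and $h:\partial\X\to\R$ are continuous.
\end{itemize}

For $\kappa>0$, put $\mathbb O:=\{x:\dist(x,\partial\X)\leq\kappa\}$. Let $\mathcal N(x)$ be the closed convex hull of the essential range of $D\phi$ on $B(x,\kappa)$. Let $\lambda_2(a)$ be the second smallest eigenvalue of $a$, counted with multiplicity.

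\begin{itemize}
\item[$\mathbf H_4$] There is $\kappa>0$ such that, for all $x\in\X\cap\mathbb O$, $u\in\U$ and $n\in\mathcal N(x)$,
\[
\ip{a(x,u)n}{n}+\lambda_2(a(x,u))\geq\kappa\Tr a(x,u).
\]
\end{itemize}

\begin{remark}
Suppose that near each $x_0\in\partial\X$ the set $\X$ lies below a Lipschitz graph, the upward direction being $\gamma(x_0)$. Then $\mathbf H_1$ holds with $\phi$ the signed distance.
\end{remark}

\begin{remark}\label{rm:plane}
\emph{Hypothesis $\mathbf H_4$ always holds when $d=2$}, since then $\lambda_2(a)\geq\frac12\Tr a$. In any dimension it holds if $\lambda_2(a)\geq c\Tr a$ near the boundary. It also holds if $\phi\in C^1$ and $\ip{aD\phi}{D\phi}\geq c\Tr a$ near the boundary. It allows $a$ to vanish, and it persists when $\kappa$ is decreased.
\end{remark}

The first lemma will let us handle a boundary cost that is only continuous.

\begin{lemma}\label{lm:data}
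Assume $\mathbf H_1$. Given $g\in C(\partial\X)$ and $\eta>0$, there is $k\in C^\infty(\R^d)$ such that $|k|\leq\eta$ everywhere and $|\ip{\gamma}{Dk}-g|<\eta$ on $\partial\X$.
\end{lemma}

\begin{proof}
Near a point $x_i\in\partial\X$, the equation $\phi(x-p_i(x)\gamma(x_i))=0$ defines a function $p_i$ that vanishes on $\partial\X$ and has derivative $1$ along $\gamma(x_i)$. It is Lipschitz, with a constant independent of $x_i$. Cover $\partial\X$ by finitely many balls centered at such points. Take them so small that
\[
|g(x_i)\ip{\gamma(x')}{Dp_i(x)}-g(x')|\leq\eta/2
\]
for almost every $x$ and every $x'\in\partial\X$ in the $i$-th ball. Let $(\omega_i)$ be a subordinate smooth partition of unity near $\partial\X$, and set $k_0:=\sum_i\omega_ig(x_i)p_i$. The terms of $Dk_0$ containing $D\omega_i$ carry a factor $p_i$, so they tend to zero at $\partial\X$. Hence a sufficiently fine mollification $k_1$ satisfies $|\ip{\gamma}{Dk_1}-g|<\eta$ and $|k_1|<\eta/2$ on $\partial\X$. Compose $k_1$ with a smooth function that is bounded by $\eta$ and equals the identity on $[-\eta/2,\eta/2]$.
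\end{proof}

Taking $g\equiv2$ and $\eta\leq1$, we obtain smooth functions $\psi_\eta$ with
\begin{equation}\label{eq:psi}
|\psi_\eta|\leq\eta,\qquad \ip{\gamma}{D\psi_\eta}\geq1\quad\text{on }\partial\X.
\end{equation}

\subsection{Construction of the Test Function}\label{sub:test}

In this subsection we assume $\mathbf H_1$, $\mathbf H_2$ and $\mathbf H_4$. Let $C_0$ be the Lipschitz constant of $\phi$. After decreasing $\kappa$, there is $c_0>0$ such that $\ip{n}{\gamma(x)}\geq2c_0|\gamma(x)|>0$ for $x\in\mathbb O$ and $n\in\mathcal N(x)$.

Let $r_j:=2^{-j}r_0$, where $r_0<\kappa/2$ will be chosen small. Let $\phi_j$ and $\gamma_j$ be standard mollifications of $\phi$ and $\gamma$ at scale $r_j$, and put $\hat\gamma_j:=\gamma_j/|\gamma_j|$. On $\mathbb O$, with $C$ independent of $r_0$ and $j$,
\begin{equation}\label{eq:moll}
\begin{gathered}
|\phi_j-\phi|\leq C_0r_j,\qquad D\phi_j(x)\in\mathcal N(x),\qquad |D^2\phi_j|\leq C/r_j,\\
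\big|\hat\gamma_j-\gamma/|\gamma|\big|\leq Cr_j,\qquad |D\hat\gamma_j|\leq C,\qquad |D^2\hat\gamma_j|\leq C/r_j.
\end{gathered}
\end{equation}
For small $r_0$ we also have $\ip{n}{\hat\gamma_0(x)}\geq c_0$ for $n\in\mathcal N(x)$.

\begin{lemma}\label{lm:dichotomy}
There is $\kappa_1>0$, independent of $r_0$, such that for every $x\in\X\cap\mathbb O$ and $u\in\U$ the matrix $a=a(x,u)$ satisfies at least one of the following:
\begin{itemize}
\item[\rm(N)] $\ip{an}{n}\geq\kappa_1\Tr a$ for all $n\in\mathcal N(x)$;
\item[\rm(T)] $\ip{a\xi}{\xi}\geq\kappa_1\Tr a$ for all unit vectors $\xi\perp\hat\gamma_0(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that both fail, at $n$ and $\xi$ respectively. These two vectors are independent. If $\alpha n+\alpha'\xi$ is a unit vector, its inner product with $\hat\gamma_0(x)$ gives $|\alpha|\leq1/c_0$, and then $|\alpha'|\leq1+C_0/c_0$. So the quadratic form of $a$ is at most $C\kappa_1\Tr a$ on the unit circle of a plane. By the min-max principle, $\lambda_2(a)\leq C\kappa_1\Tr a$. This contradicts $\mathbf H_4$ if $(C+1)\kappa_1<\kappa$.
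\end{proof}

The next lemma constructs a modification of $\log|x-y|$, written in the variables $x$ and $z=x-y$.

\begin{lemma}\label{lm:V}
There are $C,c>0$ such that for every small $\eps>0$ there is a smooth function $V(x,z)\leq-8$, defined for $x\in\X$ and $0<|z|\leq\operatorname{diam}\X$, with the following properties.
\begin{itemize}
\item[\rm(a)] It satisfies
\begin{gather*}
\big|V-\log|z|\big|+|z||D_zV|+|z|^2|D_z^2V|\leq C,\\
|D_xV|+|z||D_xD_zV|\leq C|V|,\qquad |D_x^2V|\leq C\min\{|z|^{-1},\eps^{-1/2}\}.
\end{gather*}
\item[\rm(b)] Let $x,y\in\X$ and $z=x-y\neq0$. Then
\begin{align*}
\ip{\gamma(x)}{D_zV}&\geq-C(1+\sqrt\eps/|z|)&&\text{if }x\in\partial\X,\\
\ip{\gamma(y)}{D_zV}&\leq C(1+\sqrt\eps/|z|)&&\text{if }y\in\partial\X.
\end{align*}
\item[\rm(c)] For every $(x,z,u)$, either $\Tr(a(x,u)D_x^2V)\leq C|V|$, or there is a unit vector $\nu\in\R^{d_W}$ such that $e:=\sigma(x,u)\nu$ satisfies
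\begin{equation}\label{eq:concave}
\ip{D_z^2V\,e}{e}+\tfrac78\ip{D_zV}{e}^2\leq-c\,\frac{\Tr a(x,u)}{|z|^2}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
We choose the parameters $\delta,\Lambda,K$ first and $r_0$ afterwards. Constants that multiply $r_0$ never depend on $r_0$, and no constant depends on $\eps<r_0^2$.

\medskip\noindent\emph{Step 1 (The angular part).}
Put $\tau_1:=C_0/\sqrt{c_0^2+C_0^2}$ and fix $\tau_1<\tau_2<\tau_3<1$. For $x\in\mathbb O$, let $P_j$ be the orthogonal projection onto $\hat\gamma_j(x)^\perp$, and define
\[
t_j:=\frac{\ip{\hat\gamma_j(x)}{z}}{|z|},\qquad G_j:=\log|P_jz|=\log|z|+\tfrac12\log(1-t_j^2).
\]
Note that $\ip{\hat\gamma_j}{D_zG_j}=0$.

Choose a smooth even function $\omega:[-1,1]\to[0,1]$ that vanishes exactly on $[-\tau_1,\tau_1]$ and equals $1$ near $\pm1$. Take it so small on $[-\tau_3,\tau_3]$ that
\[
\zeta(t):=\int_0^t\frac{s\,\omega(s)}{1-s^2}\,ds
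\]
has $C^2$ norm at most $\delta$ there. The function $\vartheta(t):=\frac12\log(1-t^2)+\zeta(t)$ extends smoothly to $[-1,1]$. Since $|z|\ip{\hat\gamma_0}{D_zt_0}=1-t_0^2$, we have
\begin{equation}\label{eq:angular}
|z|\,\big\langle\hat\gamma_0,D_z\big(\log|z|+\vartheta(t_0)\big)\big\rangle=t_0\,\omega(t_0).
\end{equation}

\medskip\noindent\emph{Step 2 (The sum over scales).}
All cutoffs below are smooth with values in $[0,1]$. Let $\chi_1=1$ on $[0,1]$ and $\chi_1=0$ on $[2,\infty)$. Let $\chi_2=1$ on $[-2C_0,\infty)$ and $\chi_2=0$ on $(-\infty,-3C_0]$. For $x\in\X\cap\mathbb O$ and $|t_0|\leq\tau_3$, all the $t_j$ stay away from $\pm1$ if $r_0$ is small. On this set define
\[
A_j:=\chi_2(\phi_j/r_j)\,(G_{j+1}-G_j),\qquad B_j:=-Kr_je^{\Lambda\phi_j/r_j},\qquad
E:=\sum_{j:\,r_j\geq\sqrt\eps}\chi_1(|z|/r_j)\,(A_j+B_j).
\]
By \eqref{eq:moll},
\begin{equation}\label{eq:Aj}
|D_x^iD_z^mA_j|\leq Cr_j^{1-i}|z|^{-m},\qquad i+m\leq2.
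\end{equation}
If (N) holds at $(x,u)$, then
\[
\Tr(aD^2B_j)\leq-Ke^{\Lambda\phi_j/r_j}(\kappa_1\Lambda^2-C\Lambda)\,\frac{\Tr a}{r_j}.
\]
Fix $\Lambda$ with $\kappa_1\Lambda^2-C\Lambda\geq1$. On the support of $A_j$ the exponential is at least $e^{-3C_0\Lambda}$. We can therefore fix $K$ such that
\begin{equation}\label{eq:barrier}
\Tr(aD_x^2E)\leq0\quad\text{whenever (N) holds.}
\end{equation}

Since $\phi_j\leq C_0r_j$ on $\X$, each term of $E$ obeys \eqref{eq:Aj} with a larger constant. Only scales with $r_j>|z|/2$ and $r_j\geq\sqrt\eps$ contribute. If $J$ is their number, then
\begin{equation}\label{eq:E}
\begin{gathered}
|z|^m|D_z^mE|\leq Cr_0\quad(m\leq2),\qquad |D_xE|+|z||D_xD_zE|\leq CJ,\\
J+|D_x^2E|\leq C\min\{|z|^{-1},\eps^{-1/2}\},\qquad J\leq C\big(1+\log^+(1/|z|)\big).
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 3 (Definition of $V$).}
Let $\chi=1$ on $[-\tau_2,\tau_2]$, with support in $(-\tau_3,\tau_3)$. Let $\chi_3=1$ where $\dist(x,\partial\X)\leq\kappa/2$, with support in the interior of $\mathbb O$. Set
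\[
V:=\log|z|+\chi_3(x)\big[\vartheta(t_0)+\chi(t_0)E\big]-R,
\]
where the constant $R$ ensures $V\leq-8$. Once $r_0$ is fixed, (a) follows from \eqref{eq:E}.

\medskip\noindent\emph{Step 4 (Proof of {\rm(b)}).}
By (a) we may assume $|z|\leq r_0$, so that $\chi_3(x)=1$. We may also replace $\gamma(y)$ by $\gamma(x)$, at the cost of a bounded error.

Let $x\in\partial\X$. By the mean value theorem, $0\leq\phi(x)-\phi(y)=\ip nz$ for some $n\in\mathcal N(x)$. If $t_0<0$, this gives $c_0|t_0|\leq C_0\sqrt{1-t_0^2}$. Hence $t_0\geq-\tau_1$.

If $t_0\geq\tau_2$, then \eqref{eq:moll}, \eqref{eq:angular} and \eqref{eq:E} give
\[
|z|\,\ip{\gamma/|\gamma|}{D_zV}\geq\tau_2\min_{[\tau_2,1]}\omega-Cr_0,
\]
which is positive for small $r_0$.

Now let $-\tau_1\leq t_0<\tau_2$, so that $V=G_0+\zeta(t_0)+E-R$. Let $k$ be the first index with $r_k<\max\{|z|,\sqrt\eps\}$. Since $\phi(x)\geq-C_0|z|$, for $j<k$ both cutoffs in the $j$-th term of $E$ equal $1$, and their $z$-gradients vanish. The $z$-gradients of these terms therefore telescope. Among the terms with $j\geq k$, only one with $|z|/2<r_j<|z|$ can contribute, and its $z$-gradient is bounded. Thus
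\[
D_zV=D_zG_k+\zeta'(t_0)D_zt_0+O(1).
\]
Here $|\ip{\gamma}{D_zG_k}|\leq Cr_k/|z|\leq C(1+\sqrt\eps/|z|)$. Moreover, $\zeta'(t_0)\geq0$, and $\ip{\gamma}{D_zt_0}>0$ for small $r_0$. This proves the first inequality.

If $y\in\partial\X$, then $\ip nz\leq0$, so $t_0\leq\tau_1$. We again have $\phi(x)\geq-C_0|z|$, and the same argument applies with the signs reversed.

\medskip\noindent\emph{Step 5 (Proof of {\rm(c)}).}
Suppose that $\dist(x,\partial\X)\geq\kappa/2$. Then $\phi(x)$ is bounded away from zero. Only boundedly many $A_j$ are nonzero near $x$, and $\sum_jr_j^{-1}e^{\Lambda\phi_j/r_j}$ is bounded. Hence $D_x^2V$ is bounded. It is also bounded if $|t_0|\geq\tau_3$. In the remaining region, if (N) holds, then \eqref{eq:barrier} and \eqref{eq:E} give $\Tr(aD_x^2V)\leq C(1+J)\leq C|V|$.

It remains to treat $\dist(x,\partial\X)<\kappa/2$ and $|t_0|<\tau_3$ when (N) fails. Then $a\neq0$ and (T) holds. So $P_0\sigma(x,u)$ maps onto $\hat\gamma_0(x)^\perp$, and it has a right inverse of norm at most $(\kappa_1\Tr a)^{-1/2}$. We can thus choose a unit vector $\nu$ such that $e=\sigma(x,u)\nu$ satisfies
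\[
P_0e=\lambda\frac{P_0z}{|P_0z|},\qquad\lambda^2\geq\kappa_1\Tr a.
\]
For this vector,
\[
\ip{D_z^2G_0\,e}{e}=-\frac{\lambda^2}{|P_0z|^2},\qquad \ip{D_zG_0}{e}^2=\frac{\lambda^2}{|P_0z|^2}.
\]
Now $V-G_0=\zeta(t_0)+\chi(t_0)E-R$ and $|e|^2\leq\Tr a$. Therefore the left side of \eqref{eq:concave} is at most
\[
\Big(-\frac{\kappa_1}8+C'\delta+Cr_0\Big)\frac{\Tr a}{|z|^2},
\]
where $C'$ depends only on $\tau_3$. Choosing $\delta$ and then $r_0$ small proves (c).
\end{proof}

For $u\in\U$ and an orthogonal $d_W\times d_W$ matrix $Q$, define
\[
\Sigma:=\begin{pmatrix}\sigma(x,u)\\ \sigma(y,u)Q\end{pmatrix},\qquad
\mathcal A^{u,Q}\Phi:=\ip{\mu(x,u)}{D_x\Phi}+\ip{\mu(y,u)}{D_y\Phi}+\tfrac12\Tr(\Sigma^\top D^2\Phi\,\Sigma).
\]
For every $Q$, this operator acts as $\mathcal L^u$ on functions of $x$ alone and on functions of $y$ alone.

\begin{theorem}[Test Function]\label{thm:test}
Assume $\mathbf H_1$, $\mathbf H_2$ and $\mathbf H_4$. There are a constant $C$ and, for small $\eps>0$, functions $U_\eps\in C^2(\X\times\X)$ such that:
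\begin{itemize}
\item[\rm(i)] $U_\eps\geq-C$ and $U_\eps(x,x)\leq C$. For each $\delta>0$, $U_\eps\to\infty$ uniformly on $\{|x-y|\geq\delta\}$ as $\eps\to0$.
\item[\rm(ii)] $\ip{\gamma(x)}{D_xU_\eps}\geq1$ if $x\in\partial\X$, and $\ip{\gamma(y)}{D_yU_\eps}\geq1$ if $y\in\partial\X$.
\item[\rm(iii)] For every $(x,y,u)$ there is an orthogonal matrix $Q$ with $\mathcal A^{u,Q}U_\eps(x,y)\leq C$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1 (The profile).}
Put $T:=\log(1/\eps)$. For $v\leq-8$, define $\Theta$ by $\Theta(-\infty)=0$ and
\[
\Theta'(v):=\big(1-\chi_1(e^v/\eps)\big)\frac{S(v)}{T|v|},\qquad S(v):=\log\big(1+e^{\frac34(v+T/8)}\big).
\]
Thus $\Theta=0$ for $v\leq-T$. For $T\geq1$ we have $S\leq T$ and $0\leq S'\leq\frac34\min\{1,S\}$. Also $S(v)\leq e^{\frac34(v+T/8)}$. These facts give
\begin{align}
0\leq\Theta'\leq1/|v|,\qquad &\sqrt\eps\,e^{-v}\Theta'\leq\eps^{5/32}&&\text{for all }v\leq-8,\label{eq:P1}\\
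0\leq\Theta''&\leq\min\{\tfrac78\Theta',\,2/v^2\}&&\text{if }e^v\geq2\eps,\label{eq:P2}\\
\Theta'+|\Theta''|&\leq C\eps^{21/32}&&\text{if }e^v\leq2\eps.\label{eq:P3}
\end{align}
On $[-T/16,-8]$ we have $\Theta'(v)\geq3/(64|v|)$. So $\Theta(v)\to\infty$ as $\eps\to0$ for each fixed $v$.

Let $\Phi(x,y):=\Theta(V(x,x-y))$, which vanishes near the diagonal, and set
\[
U_\eps:=\Phi+A\big(\psi_1(x)+\psi_1(y)\big).
\]
Property (i) follows from Lemma~\ref{lm:V}(a). By \eqref{eq:P1} and Lemma~\ref{lm:V}(a,b), the two boundary derivatives of $\Phi$ in (ii) are bounded below by
\[
-C\Theta'(V)\big(|V|+\sqrt\eps/|z|\big)\geq-C.
\]
So (ii) holds for large $A$, by \eqref{eq:psi}. It remains to prove (iii) for $\Phi$.

\medskip\noindent\emph{Step 2 (Synchronous coupling).}
Let $D$ denote differentiation in $(x,z)$, and let $(\nu_i)$ be an orthonormal basis of $\R^{d_W}$. Omitting $u$, put
\[
b:=\big(\mu(x),\mu(x)-\mu(y)\big),\qquad w_i:=\big(\sigma(x)\nu_i,\ \sigma(x)\nu_i-\sigma(y)Q\nu_i\big).
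\]
Then
\begin{equation}\label{eq:gen}
\mathcal A^{u,Q}\Phi=\Theta'\ip{DV}{b}+\tfrac12\sum_i\big(\Theta'\ip{D^2V\,w_i}{w_i}+\Theta''\ip{DV}{w_i}^2\big).
\end{equation}
The first term is at most $C\Theta'|V|\leq C$. For $Q=I$, the second component of each $w_i$ is $O(|z|)$, so
\[
\mathcal A^{u,I}\Phi\leq C+\tfrac12\Theta'\Tr(aD_x^2V)+C|\Theta''|V^2.
\]
If $\eps\leq e^V\leq2\eps$, this is at most $C+C\eps^{21/32}(\eps^{-1/2}+T^2)\leq C$, by \eqref{eq:P3}. If $e^V>2\eps$, it is bounded whenever $\Tr(aD_x^2V)\leq C|V|$, by \eqref{eq:P1} and \eqref{eq:P2}. This covers the first alternative of Lemma~\ref{lm:V}(c). It also covers $|z|\geq\delta_0$, for any fixed $\delta_0>0$.

\medskip\noindent\emph{Step 3 (Mirror coupling).}
Suppose that $e^V>2\eps$, $|z|<\delta_0$, and \eqref{eq:concave} holds. Take $\nu_1=\nu$ and $Q=I-2\nu\nu^\top$. The second component of $w_1$ is $2e+O(|z|)$, and those of the other $w_i$ are $O(|z|)$.

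Let $M:=D^2V+\frac78DV\otimes DV$ and $s^2:=\Tr a(x,u)$. By Lemma~\ref{lm:V}(a), the $xx$ and $xz$ blocks of $M$ are $O(|V|/|z|)$, and the $zz$ block is $O(|z|^{-2})$. Therefore
\[
\sum_i\ip{Mw_i}{w_i}\leq-\frac{4cs^2}{|z|^2}+C\Big(\frac{s^2|V|}{|z|}+\frac s{|z|}+|V|\Big).
\]
Fix $\delta_0$ so small that $C|V||z|\leq2c$. By Young's inequality, the right side is then at most $C|V|$. Since $\Theta''\leq\frac78\Theta'$, formula \eqref{eq:gen} gives $\mathcal A^{u,Q}\Phi\leq C+C\Theta'|V|\leq C$.
\end{proof}

\subsection{The Dynamic Programming Principle}\label{sub:dpp}

The arguments of this subsection are standard (see~\cite{SV79,EKT}) and do not use $\mathbf H_4$. We work on the Polish space $C(\R_+;\X\times\R_+)\times L^0(\R_+;\U)$, with its canonical filtration. Let $\mathcal P(x)$ be the set of laws of $(X,l,u)$ for admissible systems starting at $x$. By the martingale representation theorem, a law belongs to $\mathcal P(x)$ exactly when the initial conditions hold, $l$ is nondecreasing, $\int|\phi(X)|\,dl=0$, and
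\begin{equation}\label{eq:mp}
k(X(t))-\int_0^t\mathcal L^{u(s)}k(X(s))\,ds+\int_0^t\ip{\gamma}{Dk}(X(s))\,dl(s)
\end{equation}
is a martingale for every smooth $k$.

\begin{lemma}\label{lm:exist}
Assume $\mathbf H_1$--$\mathbf H_3$. For every $x\in\X$ and every constant control there is an admissible system. All admissible systems satisfy $\E[l(t)^2]\leq C(1+t^2)$. In particular, $v^\beta$ is bounded.
\end{lemma}

\begin{proof}
It\^o's formula for $\psi_1$ gives $l(t)\leq2+Ct+M(t)$, where $M$ is a martingale with bracket at most $Ct$. This proves the moment bound. Integration by parts then bounds $\E\int_0^\infty e^{-\beta s}dl(s)$.

For existence, let $X^\delta$ follow the equation without reflection until it hits $\partial\X$. It then jumps by $-\delta\gamma(X^\delta)$ and starts again. For small $\delta$, it lands in the interior at distance at least $c\delta$ from $\partial\X$, so the jumps do not accumulate. Let $l^\delta$ be $\delta$ times the number of jumps.

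If $\delta$ is small in terms of $\eta$, each jump decreases $\psi_\eta$ by at least $\delta/2$. Hence
\[
l^\delta(t)-l^\delta(s)\leq4\eta+C_\eta(t-s)+2|M^\eta(t)-M^\eta(s)|,
\]
where $M^\eta$ is a continuous martingale whose bracket grows at rate at most $C_\eta$. Since $\eta$ is arbitrary, $(X^\delta,l^\delta)$ is tight as $\delta\to0$, with continuous limits and bounded second moments. By Taylor's formula at the jumps, \eqref{eq:mp} is a martingale for $(X^\delta,l^\delta)$ up to an error $O(\delta\,l^\delta(t))$. Every limit law therefore belongs to $\mathcal P(x)$.
\end{proof}

\begin{theorem}[Dynamic Programming Principle]\label{thm:dpp}
Assume $\mathbf H_1$--$\mathbf H_3$. Then $v^\beta$ is universally measurable, and for every bounded canonical stopping time $\tau$,
\[
v^\beta(x)=\inf_{\mathbb P\in\mathcal P(x)}\E\Big[\int_0^\tau e^{-\beta s}L(X,u)\,ds+\int_0^\tau e^{-\beta s}h(X)\,dl+e^{-\beta\tau}v^\beta(X(\tau))\Big].
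\]
\end{theorem}

\begin{proof}
Countably many of the conditions \eqref{eq:mp} suffice, so the graph of $\mathcal P$ is Borel. The cost is a Borel function on this graph. By \cite[Propositions 7.47 and 7.50]{BS}, $v^\beta$ is universally measurable, and for each $\eta>0$ there is a universally measurable choice $y\mapsto\mathbb P_y\in\mathcal P(y)$ of $\eta$-optimal laws.

The martingale property is preserved by conditioning at $\tau$ and by pasting at $\tau$ \cite[Theorems 1.2.10 and 6.1.2]{SV79}. So the conditional law of the shifted process belongs almost surely to $\mathcal P(X(\tau))$, which gives ``$\geq$''. Pasting $\mathbb P_{X(\tau)}$ at time $\tau$ gives ``$\leq$'' up to $\eta$.
\end{proof}

\subsection{Viscosity Solutions and the Comparison Principle}\label{sub:visc}

The boundary value problem associated with \eqref{eq:value} is
\begin{equation}\label{eq:hjb}
\beta w-\mathcal H(x,Dw,D^2w)=0\ \text{ in }\operatorname{Int}\X,\qquad \ip{\gamma}{Dw}-h=0\ \text{ on }\partial\X,
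\end{equation}
where
\[
\mathcal H(x,p,A):=\inf_{u\in\U}\big\{\ip{\mu(x,u)}{p}+\tfrac12\Tr(a(x,u)A)+L(x,u)\big\}.
\]

\begin{definition}
An upper semicontinuous function $w:\X\to\R$ is a \emph{viscosity subsolution} if the following holds whenever $k\in C^2(\R^d)$ and $w-k$ has a local maximum on $\X$ at $x$. Either $\beta w(x)-\mathcal H(x,Dk(x),D^2k(x))\leq0$, or $x\in\partial\X$ and $\ip{\gamma(x)}{Dk(x)}\leq h(x)$. \emph{Supersolutions} are lower semicontinuous, and are defined with local minima and the reverse inequalities. A \emph{viscosity solution} is both.
\end{definition}

\begin{lemma}\label{lm:envelopes}
Assume $\mathbf H_1$--$\mathbf H_3$. The upper semicontinuous envelope $(v^\beta)^*$ is a subsolution of \eqref{eq:hjb}, and the lower semicontinuous envelope $(v^\beta)_*$ is a supersolution.
\end{lemma}

\begin{proof}[Proof: Viscosity Subsolution]
Let $k$ touch $(v^\beta)^*$ from above at $x_0$. Adding $|x-x_0|^4$, we may assume that the contact is strict. Suppose that the subsolution condition fails. Then there are $u\in\U$, $c>0$ and a small ball $B$ about $x_0$ such that
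\[
\beta k-\mathcal L^uk-L(\cdot,u)\geq c\ \text{ on }\overline B\cap\X,\qquad \ip{\gamma}{Dk}\geq h\ \text{ on }\overline B\cap\partial\X.
\]
We may also assume $k\geq v^\beta$ on $\overline B\cap\X$ and $k\geq v^\beta+c$ on $\partial B\cap\X$.

Take $x_n\to x_0$ with $v^\beta(x_n)\to k(x_0)$, and use the constant control $u$. Let $\tau$ be the minimum of $1$ and the exit time from $B$. It\^o's formula and Theorem~\ref{thm:dpp} give
\[
k(x_n)-v^\beta(x_n)\geq c\,\E\Big[\int_0^\tau e^{-\beta s}ds+e^{-\beta\tau}\mathbf 1_{\{\tau<1\}}\Big]\geq ce^{-\beta}.
\]
This is impossible as $n\to\infty$.
\end{proof}

\begin{proof}[Proof: Viscosity Supersolution]
If the supersolution condition fails, the reverse local inequalities hold for all $u\in\U$ at once. Apply the same computation to a law that attains the infimum in Theorem~\ref{thm:dpp} at $x_n$ up to $1/n$. It gives $v^\beta(x_n)-k(x_n)\geq ce^{-\beta}-1/n$, which is again impossible.
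\end{proof}

\begin{theorem}[Comparison Principle]\label{thm:comparison}
Assume $\mathbf H_1$--$\mathbf H_3$, and assume that $d=2$ or that $\mathbf H_4$ holds. If $w$ is a subsolution and $\overline w$ is a supersolution of \eqref{eq:hjb}, then $w\leq\overline w$ on $\X$. The same is true for Isaacs equations, in which $\U=\U_1\times\U_2$ and the infimum in $\mathcal H$ is replaced by $\sup_{\U_1}\inf_{\U_2}$ or $\inf_{\U_1}\sup_{\U_2}$.
\end{theorem}

\begin{proof}
By Remark~\ref{rm:plane}, $\mathbf H_4$ holds in both cases. Suppose that $M:=\max_\X(w-\overline w)>0$. Fix $\eta>0$, and let $k$ be given by Lemma~\ref{lm:data} with $g=h$. Put
\[
\Psi(x,y):=k(x)-k(y)+\eta U_\eps(x,y),
\]
and let $(x,y)$ maximize $w(x)-\overline w(y)-\Psi(x,y)$ on $\X\times\X$. By Theorem~\ref{thm:test}(i), the maximum is at least $M-C\eta$. It follows that
\begin{equation}\label{eq:gap}
w(x)-\overline w(y)\geq M-C\eta.
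\end{equation}
It also follows that $U_\eps(x,y)$ stays bounded as $\eps\to0$, so $|x-y|\to0$.

By Theorem~\ref{thm:test}(ii), we have $\ip{\gamma(x)}{D_x\Psi}>h(x)$ if $x\in\partial\X$, and $\ip{\gamma(y)}{-D_y\Psi}<h(y)$ if $y\in\partial\X$. These inequalities are strict, so the differential inequalities hold at $x$ and $y$, also for limiting jets.

For each $\lambda>0$, the theorem on sums \cite[Theorem 3.2]{CIL} provides symmetric matrices $A,B$ such that $(D_x\Psi,A)\in\overline J^{2,+}_\X w(x)$, $(-D_y\Psi,B)\in\overline J^{2,-}_\X\overline w(y)$, and
\[
\begin{pmatrix}A&0\\0&-B\end{pmatrix}\leq D^2\Psi+\lambda(D^2\Psi)^2.
\]
Hence
\[
\beta\big(w(x)-\overline w(y)\big)\leq\mathcal H(x,D_x\Psi,A)-\mathcal H(y,-D_y\Psi,B).
\]
For each $u$, choose $Q$ as in Theorem~\ref{thm:test}(iii). Because $Q$ is orthogonal,
\[
\Tr(a(x,u)A)-\Tr(a(y,u)B)=\Tr\Big(\Sigma^\top\begin{pmatrix}A&0\\0&-B\end{pmatrix}\Sigma\Big)\leq\Tr(\Sigma^\top D^2\Psi\,\Sigma)+C\lambda|D^2\Psi|^2.
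\]
For Bellman and Isaacs equations alike, the difference of the Hamiltonians is at most the supremum over $u$ of the differences of the expressions in braces. Letting $\lambda\to0$, we obtain
\[
\beta\big(w(x)-\overline w(y)\big)\leq C\eta+\sup_{u\in\U}\big|\mathcal L^uk(x)+L(x,u)-\mathcal L^uk(y)-L(y,u)\big|.
\]
For fixed $\eta$, the supremum tends to zero with $\eps$, by uniform continuity. Together with \eqref{eq:gap}, this gives $\beta M\leq C\eta$, where $C$ does not depend on $\eta$. Letting $\eta\to0$ yields a contradiction.
\end{proof}

\begin{theorem}[Characterization of the Optimal Value Function]\label{thm:main}
Assume $\mathbf H_1$--$\mathbf H_3$, and assume that $d=2$ or that $\mathbf H_4$ holds. Then $v^\beta$ is continuous and is the unique viscosity solution of \eqref{eq:hjb}. If $\U$ is a single point, the law of $X$ is uniquely determined by its starting point.
\end{theorem}

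\begin{proof}
Lemma~\ref{lm:envelopes} and Theorem~\ref{thm:comparison} give $(v^\beta)^*\leq(v^\beta)_*$. So $v^\beta$ is a continuous solution, and it is unique by comparison.

Now let $\U$ be a point and $h=0$. The equation is linear, so the solutions with costs $L$ and $-L$ are opposite. Therefore the infimum and the supremum of $\E\int_0^\infty e^{-\beta s}L(X(s))\,ds$ over $\mathcal P(x)$ coincide. This holds for all continuous $L$ and all $\beta>0$. By uniqueness of Laplace transforms, the one-dimensional marginals of $X$ are determined. Conditioning then determines all finite-dimensional distributions, as in \cite[Theorem 6.2.3]{SV79}. This passage from comparison to uniqueness in law is studied in general in~\cite{CK}.
\end{proof}

\subsection{Examples}\label{sub:examples}

In both examples we describe $\X$ near the origin as the region above a graph. Away from the origin it is completed to a compact domain, and $\gamma$ is completed to a transversal field by a partition of unity. The standard basis is denoted by $e_1,\dots,e_d$.

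\subsubsection{A Planar Control with Two Strong Solutions}

If Theorem~\ref{thm:test}(iii) held with $Q=I$, It\^o's formula would give pathwise uniqueness for every control. The following example shows that this is impossible. It also explains why \eqref{eq:value} is posed in the weak formulation.

\begin{theorem}\label{thm:pathwise}
Let $p,q\in(1,2)$ satisfy $pq<2$. Take $d=2$, $d_W=1$, $\U=[0,1]\times[-1,1]^2$, and
\[
\sigma(x,u)=u_0e_1,\qquad\mu(x,u)=(u_1,u_2).
\]
There are $\phi\in C^{1,p-1}$ and $\gamma\in C^{1,q-1}$ satisfying $\mathbf H_1$, and a control adapted to the Brownian filtration, for which \eqref{eq:sde} has two strong solutions $X,Y$ starting at the origin. Almost surely, $X(t)\neq Y(t)$ for all $t>0$.
\end{theorem}

\begin{proof}
\emph{Step 1 (The geometry).}
Since $pq<2$, we can choose $\theta$ with $q+2-2/p<\theta<2$. Fix $N\geq6/(2-\theta)$. For $k\geq k_0$, with $k_0$ large, set
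\[
r_k:=2^{-Nk},\quad\rho_k:=r_k^{2/p},\quad s_k:=\rho_k^{p-1},\quad H_k:=s_k\rho_k=r_k^2,\quad\delta_k:=r_k^q,\quad n_k:=\lceil r_k^{-\theta}\rceil.
\]
The \emph{sites} of level $k$ are the points $c_{k,i}:=2^{-k}+ir_k$ with $|i|r_k\leq2^{-k}/4$.

Let $B$ be smooth and supported in $[-2,2]$, with $|B|\leq2$ and $B(t)=t$ on $[-1,1]$. Let $b$ be smooth and supported in $(-\frac12,\frac12)$, with $b=1$ on $[-\frac14,\frac14]$. Define
\[
f(t):=\sum_{k,i}(-1)^iH_kB\Big(\frac{t-c_{k,i}}{\rho_k}\Big),\qquad g(t):=\sum_{k,i}(-1)^i\delta_k\,b\Big(\frac{t-c_{k,i}}{r_k}\Big).
\]
In each sum the supports are disjoint, because $\rho_k\ll r_k$. Hence $f\in C^{1,p-1}$ and $g\in C^{1,q-1}$. Near the origin let $\X=\{x_2\geq f(x_1)\}$ and $\gamma=-(g(x_1),1)$.

Within distance $\rho_k$ of $c_{k,i}$, the boundary is a straight segment of slope $s=(-1)^is_k$, and $g$ is the constant $(-1)^i\delta_k$.

\medskip\noindent\emph{Step 2 (Pressing on a segment).}
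Suppose that $X=(c_{k,i},4H_k)$ and $Y-X=z(1,s')$, with $0<z\leq\rho_k/4$ and $|s'|\leq s_k$. Switch off the noise and apply the drift $-(g,1)$ for time $5H_k$. Both points reach the segment. Once there, they stay at rest with $dl=dt$. Then apply the drift $(g,1)$ for time $4H_k/(1-s_k\delta_k)$, which returns $X$ to its initial position.

We call this operation a \emph{press}. During it, $Y-X$ changes only by multiples of $(g,1)$, and at the end it is parallel to the segment. Its final value is therefore
\[
z'(1,s),\qquad z'=z\,\frac{1-gs'}{1-s_k\delta_k}\geq z.
\]
If the previous press was at a neighboring site, then $s'=-s$. In that case $z$ is multiplied by $(1+s_k\delta_k)/(1-s_k\delta_k)\geq e^{2s_k\delta_k}$.

\medskip\noindent\emph{Step 3 (One stage).}
Stage $k$ occupies the time interval $[3\cdot2^{-k},6\cdot2^{-k}]$. It starts with $X=(2^{-k},4H_k)$ and a press. It then repeats the following $n_k$ times: use $u=(1,0,0)$ until $X_1$ reaches a neighboring site, and press there. While the noise is on, both points are above height $3H_k$ and are not reflected.

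If $k>k_0$, a drift of unit speed then moves $X$ up to height $4H_{k-1}$ and horizontally to $(2^{-(k-1)},4H_{k-1})$. This takes time at most $2\cdot2^{-k}$ and causes no reflection. The control is zero for the rest of the stage, and after stage $k_0$.

We say that the stage \emph{fails} if $X_1$ reaches an outermost site of level $k$, or if the presses are not completed within time $2^{-k}$. This event depends only on the increments of $W$ during the stage. The walk and the presses have expected duration at most $Cn_kr_k^2\leq C2^{-6k}$. By the Markov and Doob inequalities, the probability of failure is at most $C2^{-4k}$.

The index of the last site has the parity of $n_k$. So the slope of $Y-X$ at the end of a successful stage is deterministic, and the stage multiplies $z$ by a deterministic factor $\Lambda_k$. For large $k_0$,
\[
\Lambda_k\geq\exp(2s_k\delta_kn_k)\geq\exp\big(2r_k^{\,q+2-2/p-\theta}\big)\geq2^{2N/p}=\rho_k/\rho_{k+1}.
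\]
Set $z_{k_0}:=\rho_{k_0}/4$ and $z_{k+1}:=z_k/\Lambda_k$. Then $0<z_k\leq\rho_k/4$ for all $k$. Start stage $k$ with
\[
Y-X=z_{k+1}\big(1,(-1)^{n_{k+1}}s_{k+1}\big).
\]
The conditions of Step 2 then hold throughout the stage, and consecutive successful stages fit together.

\medskip\noindent\emph{Step 4 (Conclusion).}
By the Borel--Cantelli lemma, only finitely many stages fail. So the first failure occurs at a positive, possibly infinite, stopping time. Follow the stages until that time and use the zero control afterwards.

This defines a control and two solutions on $(0,\infty)$, all adapted to $W$. Both states tend to the origin as $t\to0$, and their local times increase by at most $2^{-k}$ in stage $k$. They therefore solve \eqref{eq:sde} from the origin. Their difference never vanishes for $t>0$, since a press preserves the nonzero quantity $(Y-X)_1-g\,(Y-X)_2$.
\end{proof}

We make no claim about pathwise uniqueness when $pq\geq2$, or for planar equations without control.

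\subsubsection{A Diffusion with Two Degenerate Directions}

The last example has no control. Its diffusion matrix is constant and has a two-dimensional kernel that contains the normal.

\begin{theorem}\label{thm:corank}
Let $d\geq3$, $\mu=-e_3$, $\sigma=\operatorname{diag}(1,0,0,1,\dots,1)$ and $h=0$. There are $\X$ and $\gamma$ satisfying $\mathbf H_1$, a discount $\beta>0$ and a smooth cost $L$ such that $v^\beta$ is discontinuous and the comparison principle for \eqref{eq:hjb} fails.
\end{theorem}

\begin{proof}
\emph{Step 1 (The geometry).}
Put $R(s):=|s|^{20}$ and $c(s):=\cos(|s|^{-19})$. With the cutoff $\chi_1$ of Lemma~\ref{lm:V}, define
\[
f:=x_2\,c(x_1)\,\chi_1\big(|x_2|/R(x_1)\big),\qquad g:=R(x_1)\,c(x_1)\,\chi_1\big(|x_2|/R(x_1)\big),
\]
both equal to zero when $x_1=0$. Since $|c'|\leq C/R$, these functions are Lipschitz near the origin. Also $|f|\leq\min\{|x_2|,2R\}$ and $|g|\leq R$. Near the origin take $\phi=f-x_3$ and $\gamma=-(e_3+ge_2)$. Then $\ip{\gamma}{D\phi}=1-g\,\partial_2f\geq\frac12$ there.

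\medskip\noindent\emph{Step 2 (A good event).}
Write $w:=W_1$. Let $G$ be the event that $|W(t)|\leq t^{9/20}$ on $[0,t_0]$ and
\[
(t-s)^{11/20}\leq\osc_{[s,t]}w\leq(t-s)^{9/20}\qquad\text{for all }0\leq s<t\leq t_0.
\]
Then $\mathbb P(G)\to1$ as $t_0\to0$. The upper bounds follow from L\'evy's modulus of continuity. The lower bound follows from the Borel--Cantelli lemma over dyadic intervals, using $\mathbb P(\osc_{[0,t]}w\leq r)\leq C\exp(-t/(Cr^2))$.

Take any solution starting at $\eps e_2$, with $\eps>0$ small, and work on $G$. While it stays near the origin,
\[
X_1=w,\qquad dX_2=g\,dl,\qquad X_3(t)=l(t)-t\geq f(X(t)).
\]
We have $R(w(t))\leq t^9$, and Skorokhod's formula gives $l(t)=\sup_{s\leq t}(s+f(X(s)))$. Thus $|l(t)-t|\leq2t^9$ and $|X_2(t)-\eps|\leq2t^{10}$. For small $t_0$, the solution therefore stays near the origin until time $t_0$.

\medskip\noindent\emph{Step 3 (Escape from $x_2=0$).}
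Write $\xi:=X_2$. We claim that, for small $t_0$ independent of $\eps$,
\begin{equation}\label{eq:escape}
\xi(t)\geq\tfrac12(\eps+t^{15}),\qquad0\leq t\leq t_0.
\end{equation}
By continuity, it suffices to prove this at time $t$ assuming that $\xi(s)\geq\frac14(\eps+s^{15})$ on $[0,t]$. Below, $o(1)$ is uniform as $t_0\to0$.

Let $s\leq t$ be a time at which $X\in\partial\X$, and write $R:=R(w(s))$. Suppose first that $R>2\xi(s)$. Put $\Delta:=R^{9/5}$, so that $\Delta\leq s^{81/5}=o(1)\xi(s)$. On $[s-\Delta,s]$, the oscillation of $w$ lies between $R^{99/100}$ and $R^{81/100}=o(1)|w(s)|$. Hence $R(w)=(1+o(1))R$ on this interval, and the phase $|w|^{-19}$ sweeps a full period. Choose $s'$ in the interval with $c(w(s'))=1$.

Since $X_3(s)=f(X(s))$ and $X_3(s')\geq f(X(s'))$, we have $l(s)-l(s')\leq\Delta+\xi(s)+\xi(s')$. Together with $|g|\leq2R$, this gives $\xi(s')=(1+o(1))\xi(s)$. The cutoff therefore equals $1$ at both times, and
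\[
\xi(s)\,c(w(s))=X_3(s)\geq X_3(s')-\Delta\geq\xi(s')-\Delta=(1-o(1))\,\xi(s).
\]
Thus $g\geq R/2$ at time $s$.

If instead $R\leq2\xi(s)$, then $g\geq-R\geq R/2-3\xi(s)$. In both cases $d\xi\geq(R(w)/2-3\xi)\,dl$. Since $l(t)\leq2t$, we obtain
\[
\xi(t)\geq e^{-6t}\Big(\eps+\frac12\int_0^tR(w)\,dl\Big).
\]
There is $t'\in[t/2,t]$ with $|w(t')|\geq\frac12(t/2)^{11/20}$. On $[t'-t^2,t']$, the oscillation of $w$ is at most $t^{9/10}$, so $R(w)\geq t^{11}/C$ there. On the same interval $l$ increases by at least $t^2/2$. The integral is therefore at least $t^{13}/C\geq2t^{15}$, which proves \eqref{eq:escape}.

For a solution starting at $-\eps e_2$, the same argument applies to $\xi=-X_2$, with $-c$ in place of $c$.

\medskip\noindent\emph{Step 4 (Conclusion).}
Fix $t_0$ with $\mathbb P(G)\geq0.9$, and then $\beta$ with $e^{-\beta t_0}\leq0.1$. Let $L(x):=\tanh(x_2/\delta)$. By \eqref{eq:escape},
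\[
\pm\beta v^\beta(\pm\eps e_2)\geq0.9\int_0^{t_0}\beta e^{-\beta t}\tanh\Big(\frac{t^{15}}{2\delta}\Big)dt-0.2.
\]
For small $\delta$, the right side exceeds $\frac12$, whatever the small $\eps>0$. Hence $(v^\beta)^*(0)>(v^\beta)_*(0)$. By Lemma~\ref{lm:envelopes}, a subsolution exceeds a supersolution at the origin.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Barles93} G.~Barles, \emph{Fully non-linear Neumann type boundary conditions for second-order elliptic and parabolic equations}, J. Differential Equations, 106 (1993), pp.~90--106.

\bibitem{Barles99} G.~Barles, \emph{Nonlinear Neumann boundary conditions for quasilinear degenerate elliptic equations and applications}, J. Differential Equations, 154 (1999), pp.~191--224.

\bibitem{BDL} G.~Barles and F.~Da Lio, \emph{Local $C^{0,\alpha}$ estimates for viscosity solutions of Neumann-type boundary value problems}, J. Differential Equations, 225 (2006), pp.~202--241.

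\bibitem{BB} R.~F. Bass and K.~Burdzy, \emph{Pathwise non-uniqueness for Brownian motion in a quadrant with oblique reflection}, arXiv:2405.06144.

\bibitem{BS} D.~P. Bertsekas and S.~E. Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}, Academic Press, 1978.

\bibitem{BCMR} K.~Burdzy, Z.-Q. Chen, D.~Marshall and K.~Ramanan, \emph{Obliquely reflected Brownian motion in non-smooth planar domains}, arXiv:1512.02323.

\bibitem{CCV} A.~O. Calixto, B.~Freitas Paulo da Costa and G.~Valle, \emph{Stochastic optimal control with control-dependent diffusion and state constraints: a degenerate elliptic approach}, arXiv preprint, August 2025.

\bibitem{CK} C.~Costantini and T.~G. Kurtz, \emph{Viscosity methods giving uniqueness for martingale problems}, Electron. J. Probab., 20 (2015).

\bibitem{CIL} M.~G. Crandall, H.~Ishii and P.-L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc., 27 (1992), pp.~1--67.

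\bibitem{DI90} P.~Dupuis and H.~Ishii, \emph{On oblique derivative problems for fully nonlinear second-order elliptic partial differential equations on nonsmooth domains}, Nonlinear Anal., 15 (1990), pp.~1123--1138.

\bibitem{DI93} P.~Dupuis and H.~Ishii, \emph{SDEs with oblique reflection on nonsmooth domains}, Ann. Probab., 21 (1993), pp.~554--580.

\bibitem{EKT} N.~El Karoui and X.~Tan, \emph{Capacities, measurable selection and dynamic programming, Parts I and II}, arXiv preprints, 2013.

\bibitem{Gassiat} P.~Gassiat, \emph{Non-uniqueness for reflected rough differential equations}, arXiv:2001.11914.

\bibitem{Ishii} H.~Ishii, \emph{Fully nonlinear oblique derivative problems for nonlinear second-order elliptic PDE's}, Duke Math. J., 62 (1991), pp.~633--661.

\bibitem{IL} H.~Ishii and P.-L. Lions, \emph{Viscosity solutions of fully nonlinear second-order elliptic partial differential equations}, J. Differential Equations, 83 (1990), pp.~26--78.

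\bibitem{JG} E.~R. Jakobsen and C.~A. Georgelin, \emph{Continuous dependence results for non-linear Neumann type boundary value problems}, arXiv:0807.1633.

\bibitem{LR} T.~Lindvall and L.~C.~G. Rogers, \emph{Coupling of multidimensional diffusions by reflection}, Ann. Probab., 14 (1986), pp.~860--872.

\bibitem{LS} P.-L. Lions and A.-S. Sznitman, \emph{Stochastic differential equations with reflecting boundary conditions}, Comm. Pure Appl. Math., 37 (1984), pp.~511--537.

\bibitem{SV71} D.~W. Stroock and S.~R.~S. Varadhan, \emph{Diffusion processes with boundary conditions}, Comm. Pure Appl. Math., 24 (1971), pp.~147--225.

\bibitem{SV79} D.~W. Stroock and S.~R.~S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.

\end{thebibliography}
\end{document}
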